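# A step-ratio exponent for a Mann type method for split feasibility and fixed point problems with Landweber operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Ansari and Yao proved that a Mann type extragradient-like method converges weakly to a common solution of a split feasibility problem and a fixed point problem. Their step sizes may move freely in an interval $[a,b]\subset(0,2)$, under the normalization $\|A\|\le1$. We ask what this freedom costs when the nonexpansive mapping is a Landweber operator, such as an average of projections. Put $K=b/a$ and $\gamma(K)=4K^{1/4}/(1+K^{1/4})^2$. For consistent problems, constant Mann parameters and an initial point in the constraint set, the squared residual of the last iterate is $O(n^{-(1-b/2)^2\gamma(K)})$. Conversely, whenever $a<b$, there is such a problem, with step sizes whose increments tend to zero, for which the squared residual is not $O(n^{-\gamma})$ for any $\gamma>\gamma(K)$. The worst-case exponent is therefore positive and smaller than $1$, and it tends to $\gamma(K)$ as $b\to0$ with $K$ fixed.

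**Keywords** Split feasibility problems · Fixed point problems · Mann type iterative methods · Landweber operators · Variable step sizes · Last-iterate rates

**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of
$$\Gamma=\{x\in C:Ax\in Q\}.$$
After rescaling, we assume that $\|A\|\le1$. Byrne's CQ algorithm [5] iterates the nonexpansive mapping
$$V_\lambda=P_C(I-\lambda A^*(I-P_Q)A),\qquad 0<\lambda<2.$$
To find a point of $\Gamma$ that is also fixed by a nonexpansive mapping $S:C\to C$, Ceng, Ansari and Yao [7] proposed the Mann type extragradient-like algorithm
$$y_n=(1-\beta_n)x_n+\beta_nV_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SV_{\lambda_n}y_n.\tag{1.1}$$
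The choice $\beta_n=0$ gives the method of Takahashi and Toyoda [14]. Theorem 3.2 of [7] establishes weak convergence for arbitrary step sizes $\lambda_n$ in a compact interval $[a,b]\subset(0,2)$, under standard conditions on $\alpha_n$ and $\beta_n$.

We measure progress by the squared residual
$$\mathcal R(x)=\operatorname{dist}(Ax,Q)^2+\|x-Sx\|^2.$$
If $S=I$ and $x_0\in C$, then $\mathcal R(x_n)$ is summable and nonincreasing. Hence $\mathcal R(x_n)=O(1/n)$, however the steps vary. Does this remain true when $S$ encodes one more constraint of the same kind, $Bx\in R$, through the Landweber operator $S=I-B^*(I-P_R)B$?

For constant parameters, (1.1) is a Krasnosel'skiĭ–Mann iteration, and $\|x_{n+1}-x_n\|^2=o(1/n)$; see Davis and Yin [9]. The estimates for varying operators in [3, 11] treat the variation as a decaying error around one fixed operator. They do not cover step sizes that keep oscillating.

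We show that the answer is negative, and that the loss is governed by
$$\gamma(K)=\frac{4K^{1/4}}{(1+K^{1/4})^2}=1-r^2,\qquad r=\frac{K^{1/4}-1}{K^{1/4}+1}.\tag{1.2}$$
Fix $\alpha_n\equiv\alpha\in[0,1)$ and $\beta_n\equiv\beta\in[0,1]$. Let $\gamma^*(a,b)$ be the supremum of the exponents $\gamma$ such that $\mathcal R(x_n)=O(n^{-\gamma})$ for every consistent problem with a Landweber operator $S$ mapping $C$ into $C$, every $x_0\in C$ and every $\{\lambda_n\}\subset[a,b]$. Our main result is
$$(1-b/2)^2\,\gamma(b/a)\ \le\ \gamma^*(a,b)\ \le\ \gamma(b/a)\qquad(0<a<b<2).\tag{1.3}$$
For example, in the limit of small steps, the ratios $16$ and $81$ give the exponents $8/9$ and $3/4$. We do not determine $\gamma^*$ exactly for fixed $b$, and we claim no rate for general nonexpansive $S$.

Section 2 collects the tools. In Sect. 3 we prove the rate of convergence, allowing $\alpha_n$ and $\beta_n$ to vary too. The proof compares the iterate with a moving average of its past, an idea due to Shamir and Zhang [13] and, in the form used here, to Zamani and Glineur [15]. Exponents depending on the size of the step also arise from this idea for stochastic gradient descent [1]. In Sect. 4 we construct a switched gradient flow that moves energy from slow modes to fast ones, and in Sect. 5 we transfer it to (1.1). The dependence on $K$ is reminiscent of the sharp Hölder exponents for elliptic equations with measurable coefficients [12].

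## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and $d(x)=\operatorname{dist}(Ax,Q)$. The function $d$ is convex and $1$-Lipschitz.

**Proposition 2.1** *For $x,z\in C$ and $0<\lambda<2$, we have $\|V_\lambda x-x\|\le\lambda d(x)$ and*
$$\tfrac12\|V_\lambda x-z\|^2\le\tfrac12\|x-z\|^2-\lambda\big[(1-\lambda/2)d(x)^2-d(x)d(z)\big].$$

*Proof* Put $h=(I-P_Q)Ax$. Then $\|A^*h\|\le\|h\|=d(x)$. Since $\langle h,P_QAx-P_QAz\rangle\ge0$, we have $\langle A^*h,x-z\rangle\ge d(x)^2-d(x)d(z)$. Expand $\|x-\lambda A^*h-z\|^2$ and use the nonexpansiveness of $P_C$. □

**Definition 2.1** (cf. [6]) A *Landweber operator* on $\mathcal H_1$ is a mapping $S=I-B^*(I-P_R)B$, where $B$ is a linear operator into a Hilbert space, $\|B\|\le1$, and $R$ is a closed convex set with $B^{-1}R\ne\emptyset$.

Examples are projections, convex combinations of projections onto sets with a common point, and self-adjoint operators with $0\le S\le I$. If $\chi\ge0$ is continuous and convex, $Bx=(x,0)$ and $R=\operatorname{epi}\chi$, then
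$$I-B^*(I-P_R)B=\operatorname{prox}_{\chi^2/2},\tag{2.1}$$
because both sides send $x$ to the minimizer of $\|x-\cdot\|^2+\chi^2$.

**Lemma 2.1** *Let $S$ be a Landweber operator. Then $S$ and $I-S$ are nonexpansive. There is a convex function $\psi:\mathcal H_1\to[0,\infty]$, finite on the range of $S$ and zero on $\operatorname{Fix}(S)$, such that $\|z-Sz\|\le\psi(z)$ and*
$$\tfrac12\|Sx-z\|^2\le\tfrac12\|x-z\|^2-\psi(Sx)\big(\psi(Sx)-\psi(z)\big)\tag{2.2}$$
*for all $x$ and all $z$ with $\psi(z)<\infty$.*

*Proof* Replace $B$ by the isometry $x\mapsto(Bx,(I-B^*B)^{1/2}x)$ and $R$ by $R\times\mathcal H_1$. This does not change $S$. We may thus assume that $R\subset\mathcal H_1\oplus\mathcal H'$ and $Bx=(x,0)$. Then $P_R(x,0)=(Sx,w)$ for some $w$, which gives the first assertion.

Put $\psi(z)=\inf\{\|w'\|:(z,w')\in R\}$. This function is convex, $\psi(Sx)=\|w\|$, and $\|z-Sz\|\le\operatorname{dist}((z,0),R)\le\psi(z)$. For $(z,w')\in R$, the characterization of projections gives $\langle x-Sx,Sx-z\rangle\ge\langle w,w-w'\rangle$, and (2.2) follows. Taking $x\in\operatorname{Fix}(S)$ and $z\in B^{-1}R$ in (2.2) gives $\psi(x)=0$. □

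Solutions of differential inclusions are understood to be absolutely continuous. A proper lower semicontinuous convex function generates a unique gradient flow, and this flow is nonexpansive [4].

**Lemma 2.2** *Let $X'\in-\partial\Phi_t(X)+g$ and $Y'\in-\partial\Psi_t(Y)+\tilde g$ in a Hilbert space, with $\Phi_t,\Psi_t$ finite and convex. If $|\Phi_t-\Psi_t|\le\varepsilon$ at $X(t)$ and at $Y(t)$, then*
$$\|X(t)-Y(t)\|\le\|X(0)-Y(0)\|+\int_0^t\|g-\tilde g\|+2\sqrt{\varepsilon t}.$$

*Proof* For $w=\|X-Y\|$, the two subgradient inequalities give $(w^2)'\le2\|g-\tilde g\|w+4\varepsilon$. The asserted bound, increased by any positive constant, is a positive supersolution. □

We also need two classical limit theorems.

**Lemma 2.3** *In a Euclidean space, the following limits hold uniformly on bounded time intervals.*

(i) [10] *Let $\Phi_+,\Phi_-$ be finite, nonnegative and convex. The curve that follows their gradient flows alternately, each for time $h$, converges as $h\to0$ to the gradient flow of $\frac12(\Phi_++\Phi_-)$ with the same initial point.*

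(ii) [2, 4] *If finite convex functions epi-converge to a proper function $\Phi$, and the initial points converge to a point of $\operatorname{dom}\Phi$, then their gradient flows converge to that of $\Phi$.*

## 3 Rate of convergence of the Mann type extragradient-like algorithm

**Theorem 3.1** *Let $S$ be a Landweber operator with $S(C)\subset C$, let $x^*\in\operatorname{Fix}(S)\cap\Gamma$, and let $\{x_n\}$ be generated by (1.1) from $x_0\in C$. Suppose that*

(i) *$\alpha_n\in[0,\bar\alpha]$ with $0<\bar\alpha<1$, and $\beta_n\in[0,1]$;*

(ii) *$0<\lambda_n\le b<2$;*

(iii) *$s_n:=(1+\beta_n)\lambda_n\in[s,Ks]$ for some $s>0$ and $K\ge1$.*

*Then, with a constant $c$ depending only on $\bar\alpha,b,s,K$,*
$$\mathcal R(x_N)\le c\,\|x_0-x^*\|^2N^{-(1-b/2)^2\gamma(K)},\qquad\forall N\ge1.$$

*Proof* Put $\rho=\|x_0-x^*\|$, $\mu=1-b/2$ and $\gamma=\mu^2(1-r^2)$, with $r$ as in (1.2). We proceed in four steps.

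STEP 1. *It suffices to prove the bound $c\rho^2N^{-\gamma}$ when $\|x_0-x^*\|\le\rho$ and $\psi(x_0)\le\rho$.*

The points $w_n=SV_{\lambda_n}y_n\in C$ satisfy $\|w_n-x^*\|\le\rho$ and, by (2.2), $\psi(w_n)\le\rho$. For $n=\lfloor N/2\rfloor$, the iterate $x_n$ is a convex combination of these points and $x_0$, in which $x_0$ has weight at most $\bar\alpha^n$. Replacing $x_0$ by $x^*$ in this combination gives a point of $C$ with the two required properties. Restarting (1.1) there at time $n$ moves $x_N$ by at most $\bar\alpha^n\rho$, and $\sqrt{\mathcal R}$ is Lipschitz.

STEP 2. *A one-step inequality.*

Put $d_n=(\beta_nd(x_n)+d(y_n))/(1+\beta_n)$ and $e_n=\psi(w_n)$. Since $d(y_n)\ge(1-\beta_n\lambda_n)d(x_n)$, we have $d(x_n)\le d_n/\mu$. Let $z\in C$ satisfy $d(z)\le D$ and $\psi(z)\le Z$. Proposition 2.1, inequality (2.2) and convexity give
$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac12\|x_n-z\|^2-(1-\alpha_n)\big[s_n(\mu d_n^2-d_nD)+e_n^2-e_nZ\big].\tag{3.1}$$

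STEP 3. *A Lyapunov function.*

For a constant $t_*\ge2$ to be chosen, set
$$m_n=\sqrt{s_n},\qquad h_n=(1-\alpha_n)m_n\le2,\qquad t_n=t_*+\sum_{i=n}^{N-1}h_i,\qquad\varepsilon_n=\frac{\gamma h_n}{2t_n}.$$
Starting from $z_0=x^*$, $D_0=Z_0=0$ and $p_0=\rho$, define
$$\begin{aligned}z_{n+1}&=(1-\varepsilon_n)z_n+\varepsilon_nx_n,&p_{n+1}&=\alpha_np_n+(1-\alpha_n)e_n,\\ D_{n+1}&=(1-\varepsilon_n)D_n+\varepsilon_nd_n/\mu,&Z_{n+1}&=(1-\varepsilon_n)Z_n+\varepsilon_np_n.\end{aligned}$$
By convexity, $z_n\in C$, $\psi(x_n)\le p_n$, $d(z_n)\le D_n$ and $\psi(z_n)\le Z_n$. Since $K^{1/4}=(1+r)/(1-r)$, there are constants $c_1,c_2>0$ such that
$$\sqrt{m_n/c_1}\in[1-r,1+r],\qquad 1/\sqrt{m_nc_2}\in[1-r,1+r]\qquad\text{for all }n.\tag{3.2}$$
Let
$$E_n=\tfrac12\|x_n-z_n\|^2+t_n\Big(\frac{c_1}{\mu}D_n^2+c_2Z_n^2\Big)+p_n^2-p_nZ_n.$$
Write $D=D_{n+1}$ and $Z=Z_{n+1}$. The definitions give $x_n-z_{n+1}=(1-\varepsilon_n)(x_n-z_n)$ and
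$$\begin{aligned}
t_{n+1}D^2-(1-\varepsilon_n)^2t_nD_n^2&\le h_n(\gamma d_nD/\mu-D^2),\\
t_{n+1}Z^2-(1-\varepsilon_n)^2t_nZ_n^2&\le h_n(\gamma p_nZ-Z^2),\\
p_{n+1}^2-p_{n+1}Z&\le\alpha_n(p_n^2-p_nZ)+(1-\alpha_n)(e_n^2-e_nZ),\\
(1-\varepsilon_n)^2(p_n^2-p_nZ_n)&=(1-\varepsilon_n)(p_n^2-p_nZ).
\end{aligned}$$
Combine these with (3.1) at $z=z_{n+1}$. With $X=\mu d_n$ and $m_n'=1/m_n-\gamma/(2t_n)$, we obtain
$$\begin{aligned}E_{n+1}-(1-\varepsilon_n)^2E_n\le&-\frac{h_n}{\mu}\big[m_nX^2-(m_n+c_1(1-r^2))XD+c_1D^2\big]\\&-h_n\big[m_n'p_n^2-(m_n'+c_2\gamma)p_nZ+c_2Z^2\big].\end{aligned}$$
For $t,\theta>0$, the form $t^2X^2-(t^2+\theta)XY+Y^2$ is nonnegative whenever $(t-1)^2\le1-\theta$. By (3.2), the first bracket is nonnegative. So is the second when $t_*$ is large, because $\gamma<1-r^2$. Hence $E_{n+1}\le(1-\varepsilon_n)^2E_n$.

STEP 4. *Conclusion.*

We have $E_0\le\frac32\rho^2$, $t_0\ge(1-\bar\alpha)\sqrt s\,N$ and $\sum_{n<N}h_n/t_n\ge\log\frac{t_0+2}{t_*+2}$. Therefore $E_N\le c\rho^2N^{-\gamma}$. If also $t_*c_2\ge1$, then $E_N$ dominates a constant multiple of $\|x_N-z_N\|^2+D_N^2+Z_N^2$. Finally,
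$$d(x_N)\le D_N+\|x_N-z_N\|,\qquad\|x_N-Sx_N\|\le Z_N+\|x_N-z_N\|.\qquad\square$$

## 4 Switched gradient flows

Fix $r\in(0,1)$ and put
$$\kappa_\pm=\frac{1\pm r}{2(1\mp r)},\qquad\kappa=\kappa_++\kappa_-,\qquad\Delta=\kappa_+-\kappa_-.$$
A *signal* is a piecewise constant function $\sigma$ with values $\pm1$. The *switched flow* of two finite convex functions $\phi,\psi\ge0$ is
$$X'\in-\partial\Phi_{\sigma(t)}(X),\qquad\Phi_\sigma=\tfrac12(\kappa_\sigma\phi^2+\kappa_{-\sigma}\psi^2).$$
A signal is *$\delta$-alternating* if it consists of successive pairs of intervals, where the two intervals of a pair have equal length at most $\delta$ and carry the values $+1$ and $-1$, in this order.

We first build a block that amplifies the residual over a finite range of time scales. Each linear piece of the block has its own auxiliary variable, which stops following the signal once the signal is fast enough. Raising the frequency therefore changes the effective potential one piece at a time.

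**Proposition 4.1** *There are numbers $m\in(0,r^2/2)$, arbitrarily close to $r^2/2$, each admitting constants $c_0,\varrho>0$ with the following property. Let $\Lambda>1$, $T=1-1/\Lambda$ and $\delta>0$. Then there exist a Euclidean space $E$, a vector $z_1\in E$ of norm $\varrho$, finitely many vectors $l_i\in E$ and numbers $M_i>0$, and a $\delta$-alternating signal on $[0,T]$ such that:*

(i) *$\|l_i\|\le c_0\sqrt\Lambda$, $\langle l_i,z_1\rangle\le1$, $\sum M_i^{-2}\le\delta^2$, and $z_1/\varrho^2$ is one of the $l_i$;*

(ii) *the switched flow of*
$$\phi(x,y)=\max_i(\langle l_i,x\rangle+M_iy_i)_+,\qquad\psi(x,y)=\max_i(\langle l_i,x\rangle-M_iy_i)_+\tag{4.1}$$
*starting at $(z_1,0)$ satisfies $\max_i\langle l_i,x(t)\rangle\le(1-t)^{-m}+\delta$ on $[0,T]$;*

(iii) *one of the $l_i$, denoted by $\zeta$, satisfies $\langle\zeta,x(T)\rangle\ge\Lambda^m-\delta$.*

*Proof* STEP 1. *An explicit curve.*

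For a large integer $k$, put $\omega=(2k^2+2k+1)/(2k+1)$ and define $m$ by $2\omega m=r^2(m+k)$. Then $m<r^2/2$, and $m\to r^2/2$ as $k\to\infty$. For $P\ge1$, define elements of $L^2(0,\infty)$ by
$$\zeta_P=\sqrt m\,\mathbf 1_{(0,P)},\qquad\nu_P(s)=2\sqrt m\,(k+1)(s/P)^k\mathbf 1_{(0,P)}(s),\qquad\xi_P=\zeta_P-\nu_P/r.$$
For $p\le P$,
$$\begin{aligned}\langle\zeta_p,\zeta_P\rangle&=mp,&\langle\zeta_p,\nu_P\rangle&=2mp(p/P)^k,\\ \langle\nu_p,\zeta_P\rangle&=2mp,&\langle\nu_p,\nu_P\rangle&=2(\omega+1)mp(p/P)^k.\end{aligned}$$
Choose $z_1\in\operatorname{span}\{\zeta_1,\nu_1\}$ with $\langle\zeta_1,z_1\rangle=1$ and $\langle\nu_1,z_1\rangle=r^2$. Put $\varrho=\|z_1\|$ and
$$z_P=z_1+\int_1^Pp^{m-2}(\nu_p-\zeta_p)\,dp.$$
Integration gives
$$\langle\zeta_p,z_P\rangle=P^m,\qquad\langle\xi_p,z_P\rangle=P^m\big(1-r(P/p)^k\big)\qquad(p\ge P).\tag{4.2}$$
For $p\le P$, we have
$$\begin{aligned}\partial_P\langle\zeta_p,z_P\rangle&=mpP^{m-2}\big(2(p/P)^k-1\big)\le mP^{m-1},\\ \partial_P\langle\xi_p,z_P\rangle&=\frac mr\,pP^{m-2}\big[2-r-2(\omega+1-r)(p/P)^k\big].\end{aligned}$$
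The last bracket increases with $P$. The integral of the last derivative over $P\in[p,\infty)$ is
$$\frac mr\,p^m\Big[\frac{2-r}{1-m}-\frac{2(\omega+1-r)}{k+1-m}\Big].$$
This is negative for large $k$, since the bracket tends to $(2-r)/(1-r^2/2)-2<0$. All the partial integrals are then nonpositive, so
$$\langle\zeta_p,z_P\rangle\le P^m,\qquad\langle\xi_p,z_P\rangle\le(1-r)P^m\qquad(p\le P).\tag{4.3}$$
By (4.2), $\|z_P\|$ decreases. Hence $\langle z_1/\varrho^2,z_P\rangle\le1\le P^m$.

STEP 2. *The curve is the gradient flow of a time-dependent potential.*

Consider the finite, convex, nondecreasing function
$$\Theta(s_1,s_2)=\min\big\{\tfrac12(\kappa_-w_1^2+\kappa_+w_2^2):w_1+w_2\ge2s_1,\ w_1,w_2\ge s_2\big\}.$$
For $(s_1,s_2)=(s,(1-r)s)$ with $s>0$, the point $w=((1+r)s,(1-r)s)$ is feasible. The gradient of the objective there is $\frac{1-r}2s\,(1,1)+rs\,(0,1)$. Thus $w$ is optimal, and $((1-r)s,rs)\in\partial\Theta(s,(1-r)s)$.

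Let $\mathcal L$ consist of $z_1/\varrho^2$ and all $\zeta_p,\xi_p$ with $1\le p\le\Lambda$. With $P=P(t)=1/(1-t)$, put
$$\Psi_t(x)=\Theta\Big(\max_{l\in\mathcal L}\langle l,x\rangle_+,\ \max_{1\le p\le P}\langle\xi_p,x\rangle_+\Big).$$
By (4.2) and (4.3),
$$\frac d{dt}z_{P(t)}=-P^m\big((1-r)\zeta_P+r\xi_P\big)\in-\partial\Psi_t(z_P).$$

Take a partition $0=t_0<\dots<t_q=T$. Let $l_i=\xi_{P(t_{i-1})}$ for $1\le i\le q$. Complete the list with all $\zeta_{P(t_i)}$ and with $z_1/\varrho^2$. Let $E$ be the span of the list, and put $\zeta=\zeta_\Lambda$. On $[t_{i-1},t_i]$, replace $\Psi_t$ by
$$\Psi^i(x)=\Theta\Big(\max_j\langle l_j,x\rangle_+,\ \max_{j\le i}\langle l_j,x\rangle_+\Big).$$
The resulting flow $\tilde z$ from $z_1$ stays in $E$ and in the ball of radius $\varrho$. Since $\zeta_p$ and $\xi_p$ are norm continuous in $p$, Lemma 2.2 shows that $\tilde z(t)$ is uniformly as close to $z_{P(t)}$ as we wish when the partition is fine. Fix such a partition.

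STEP 3. *Realization by switching.*

We choose $M_1$, the signal on $[t_0,t_1]$, $M_2$, the signal on $[t_1,t_2]$, and so on. Suppose that $M_1,\dots,M_i$ are fixed. Let $\Phi_\sigma^i(x,y_1,\dots,y_i)$ be the minimum of $\Phi_\sigma$ over the remaining $y_j$. It does not depend on the remaining $M_j$.

The definition of $\Theta$ gives $\Phi_\pm^i(x,0)=\Psi^i(x)$. Moreover, $\frac12(\Phi_+^i+\Phi_-^i)$ is convex and even in $y$. Hence $(\tilde z,0)$ is a gradient flow of this average on $[t_{i-1},t_i]$. By Lemma 2.3(i), it is approximated as closely as we wish by alternating between $\Phi^i_+$ and $\Phi^i_-$ fast enough. Fix such a $\delta$-alternating signal on this interval.

As $\min_{j>i}M_j\to\infty$, the functions $\Phi_\sigma$ epi-converge to the function that equals $\Phi_\sigma^i$ when $y_j=0$ for all $j>i$ and equals $+\infty$ elsewhere. Indeed, $\Phi_\sigma\ge\Phi_\sigma^i$, the minimizing $y_j$ are $O(1/M_j)$, and $\Phi_\sigma\to\infty$ if some $y_j$ with $j>i$ stays away from zero. Apply Lemma 2.3(ii) on each of the finitely many intervals where the signal is constant. The switched flow of (4.1) from $(\tilde z(t_{i-1}),0)$ is then close to $(\tilde z,0)$ on $[t_{i-1},t_i]$, provided all $M_j$ with $j>i$ are large enough.

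Thus each interval imposes only lower bounds on the later $M_j$, and we can also arrange $\sum M_i^{-2}\le\delta^2$. By nonexpansiveness, the total error is at most the sum of the errors on the $q$ intervals. Assertions (ii) and (iii) now follow from (4.2) and (4.3). □

The numbers $M_i$ may be enormous compared with $\Lambda$, so one block cannot give the right exponent for a discrete algorithm. We therefore connect rescaled copies of a single fixed block.

**Theorem 4.1** *Let $1-r^2<\gamma<1$. There is $c>0$ such that, for arbitrarily large $t_e$, there is a switched flow $\bar x$ on $[0,t_e]$, in dimension at most $c\log t_e$, of finite convex functions $\hat\phi,\hat\psi\ge0$ vanishing at $0$, with the following properties:*

(i) *$\|\bar x(0)\|^2\le t_e^\gamma$, and $\sigma=+1$ on $[0,t_e/c]$;*

(ii) *all subgradients of $\hat\phi^2$ and $\hat\psi^2$ at $\bar x(t)$ have norm at most $c(1+t_e-t)^{\gamma/2-1}$;*

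(iii) *$\|\bar x(t')-\bar x(t'')\|\ge1/c$ for some $t',t''\in[t_e-2,t_e-\frac12]$.*

*Proof* Fix $m$ in Proposition 4.1 with $2m>1-\gamma$. We shall choose, in this order, a large $L\ge3$, a large $\Lambda$ and a small $\delta$. In Steps 1–3, $c$ denotes constants independent of these three choices, and $c'$ denotes constants that may depend on $L$ and $\Lambda$. Neither depends on $\delta$ or on the number of blocks.

STEP 1. *Construction.*

Take the block (4.1). Write $X=(x,y)$, identify $E$ with $E\times\{0\}$, and put $e=z_1/\varrho$ and $v=\langle X,e\rangle$. For an input $u\in\mathbb R$, define nonnegative functions by
$$\begin{aligned}\phi(u;X)^2&=\phi(X)^2+\|X-ve\|^2+(u+v)_+^2,\\ \psi(u;X)^2&=\psi(X)^2+\|X-ve\|^2+(u-v)_+^2.\end{aligned}$$
The corresponding potential satisfies
$$\partial_X\Phi_\sigma(u;0)=\{\sigma\Delta u_+e\},\qquad\partial_X\Phi_\sigma(u;X)=\partial\Phi_\sigma(X)+\kappa X+\sigma\Delta ue\quad\text{if }|v|\le u.\tag{4.4}$$
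Fix $v_*\in(0,\frac12]$ so small that the solution of
$$\bar v'=\Delta u-\Big(\kappa+\frac1{\kappa\varrho^2}\Big)\bar v,\qquad\bar v(0)=0,\tag{4.5}$$
reaches $v_*$ by time $1$ whenever $u(t)\ge\frac12$. Put $F=(v_*/\varrho)\exp(-\kappa T)\Lambda^m$ and $c_1=(4\exp\kappa)^{1/m}$.

Given $J\ge1$, let $T_j=(L\Lambda)^{J-j}$. Write the state as $\bar x=(T_j^{\gamma/2}X_j)_{j=0}^J$, and set
$$\hat\phi^2=\sum_{j=0}^JT_j^{\gamma-1}\phi(u_j;X_j)^2,\qquad\hat\psi^2=\sum_{j=0}^JT_j^{\gamma-1}\psi(u_j;X_j)^2,\qquad u_{j+1}=\frac{2\langle\zeta,X_j\rangle}F-1.$$
Block $0$ has no input: in its terms we replace $(u\pm v)_+$ by $|v|$. Both $\hat\phi$ and $\hat\psi$ are Euclidean norms of vectors of nonnegative convex functions, so they are convex. They vanish at $0$.

In its *local time* $t/T_j$, block $j$ obeys
$$X_j'\in-\partial_X\Phi_\sigma(u_j;X_j)+g_j,\qquad g_j=-(L\Lambda)^{1-\gamma}\,\partial_u\Phi_\sigma(u_{j+1};X_{j+1})\,\frac{2\zeta}F,\tag{4.6}$$
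with $g_J=0$.

Start from $X_0=v_*e$, with all other blocks at $0$. First *run* block $0$, that is, apply the signal of Proposition 4.1 in its local time. For $j=1,\dots,J$, place the origin of the local time of block $j$ at the end of the preceding run. *Charge* block $j$ by holding $\sigma=-1$ until the solution of (4.5) with $u=u_j$ reaches $v_*$, and then run it.

We shall prove the following statement, in the local time of block $j$, for every continuation of the signal after time $0$:

$(H_j)$ $\ u_j\le0$ for $t\le-c_1L$; $\ u_j\le2$ and $|u_j'|\le1$ for $t\le3$; $\ u_j\ge\frac12$ on $[0,3]$.

In particular, each charge lasts at most one unit of local time.

STEP 2. *Two a priori bounds.*

The blocks $j,\dots,J$ form a gradient system with input $u_j$. Compare it with the zero curve, using (4.4) and Lemma 2.2. All these blocks stay at $0$ as long as $u_j\le0$, and
$$\|X_j(t)\|\le\Delta\int^t(u_j)_+.\tag{4.7}$$
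Thus $(H_j)$ implies $\|X_j\|\le cL$ for $t\le3$. Also $\|X_0\|\le v_*$, since $\|\bar x\|$ is nonincreasing.

Next, in any block, $y_i'\le0$ whenever $M_iy_i\ge\langle l_i,x\rangle_+$, because the $i$th piece of $\psi$ then contributes nothing to $\partial(\psi^2)$. The symmetric statement holds for $-y_i$. Since $y=0$ initially,
$$\phi(X(t)),\ \psi(X(t))\le2\sup_{s\le t}\max_i\langle l_i,X(s)\rangle_+.\tag{4.8}$$

STEP 3. *Induction.*

Assume $(H_j)$, and let $t_r\le2$ be the local time at which the run of block $j$ ends. We define a reference curve $Z$ in three parts. For $j=0$, no hypothesis is needed and only the third part occurs, with no input terms.

*Before the charge*, put $Z=0$.

*During the charge*, put $Z=\bar v\,(e+y^*)$, where $y_i^*=\Delta/(\kappa\varrho M_i)$. At $e+y^*$, the piece $z_1/\varrho^2$ is active in both maxima, and $\kappa_-\phi=\kappa_+\psi=1/(2\kappa\varrho)$. Hence $e/(\kappa\varrho^2)\in\partial\Phi_-(e+y^*)$. By (4.4) and (4.5), $Z$ solves $Z'\in-\partial_X\Phi_-(u_j;Z)$ up to the force $(\bar v'+\kappa\bar v)y^*$, whose norm is at most $c\delta$.

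*During the run*, let $Z$ be the trajectory of Proposition 4.1 multiplied by $(v_*/\varrho)\exp(-\kappa s)$, where $s$ is the time since the run began. By homogeneity, $Z'\in-\partial\Phi_\sigma(Z)-\kappa Z$, and $\|Z\|\le v_*$. The jump of $Z$ at the start of the run is at most $c\delta$.

For large $\Lambda$, Proposition 4.1 and the log-convexity of $\exp(-\kappa s)(1-s)^{-m}$ give
$$\max_i\langle l_i,Z(t)\rangle\le\begin{cases}F/4+c\delta,&t\le t_r-c_1/\Lambda,\\F+c\delta,&t\le t_r,\end{cases}\qquad\langle\zeta,Z(t_r)\rangle\ge F-c\delta.\tag{4.9}$$

Put $\ell(t)=\max_i\langle l_i,X_j(t)\rangle$. Consider the maximal initial time interval, ending no later than $t_r+3/(L\Lambda)$, on which
$$\ell(t)\le3F/2,\qquad\text{and}\qquad\ell(t)\le F/2\ \text{ if }t\le t_r-c_1/\Lambda.\tag{4.10}$$
We work on this interval. There $u_{j+1}\le2$, and $u_{j+1}\le0$ before $t_r-c_1/\Lambda$. By (4.7), $\|X_{j+1}\|\le cL$. Consequently $g_j$ vanishes before $t_r-c_1/\Lambda$, and
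$$\|g_j\|\le\theta\sqrt\Lambda\,F,\qquad\theta=cL^{2-\gamma}\Lambda^{1-\gamma-2m}.\tag{4.11}$$
Note that $\theta\to0$ as $\Lambda\to\infty$.

We claim that, for $t\le t_r$,
$$\|X_j(t)-Z(t)\|\le\int^t\|g_j\|+c'\sqrt\delta.\tag{4.12}$$
We apply Lemma 2.2 to the three parts in turn. It applies directly during the charge. On $[-c_1L,0]$ and during the run, (4.4) gives
$$Z'\in-\partial_X\Phi_\sigma(u_j;Z)+\varepsilon'e,\qquad\varepsilon(t)=\Delta\int^t\sigma\,(u_j)_+,$$
where the integral starts at the beginning of that part. On each of these two parts, $\sigma$ is a restriction of a $\delta L\Lambda$-alternating signal. Integration by parts and $(H_j)$ yield $|\varepsilon|\le c'\delta$.

The curve $Z-\varepsilon e$ is a gradient flow of $\Phi_\sigma(u_j;\,\cdot+\varepsilon e)$. By (4.8), which also holds for $Z$ during the run, $\Phi_\sigma(u_j;\cdot)\le c'$ at $X_j$ and at $Z$. Moreover, $\sqrt{\Phi_\sigma(u_j;\cdot)}$ is $c\sqrt\Lambda$-Lipschitz in the direction $e$, whatever the $M_i$ are. So the shifted and unshifted potentials differ by at most $c'\delta$ at $X_j$ and at $Z-\varepsilon e$. Lemma 2.2 now proves (4.12).

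By (4.11) and (4.12),
$$|\langle l_i,X_j-Z\rangle|\le c_0c_1\theta F+c'\sqrt\delta\qquad(t\le t_r).$$
For $\Lambda$ large and then $\delta$ small, this error and the error $c\delta$ in (4.9) total at most $F/16$.

By (4.6)–(4.8), (4.10) and (4.11), the $E$-component of $X_j'$ has norm at most $c\sqrt\Lambda F+cL+\theta\sqrt\Lambda F$. Hence, once $\Lambda$ is large in terms of $L$, each $\langle l_i,X_j\rangle$ is Lipschitz with constant $c_2\Lambda F$, where $c_2$ is independent of $L$. Take $L\ge48c_2$. Then these quantities change by at most $F/16$ between $t_r$ and $t_r+3/(L\Lambda)$.

We have improved the bounds in (4.10) to $9F/8$ and $5F/16$. By continuity, (4.10) holds up to $t_r+3/(L\Lambda)$. In the local time of block $j+1$, we also obtain $|u_{j+1}'|\le2c_2/L\le1$, and $u_{j+1}\ge3/4$ on $[0,3]$. This proves $(H_{j+1})$. The same argument gives (4.12) for $j=J$.

STEP 4. *Conclusion.*

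Constants may now depend on the fixed $L,\Lambda,\delta$. Let $t_e$ be the global time at which the last run ends. Then $T_0/2\le t_e\le3T_0$, which gives (i) and the bound on the dimension.

The $j$th terms of $\hat\phi^2$ and $\hat\psi^2$ have zero subdifferential unless $t_e-t\le cT_j$. Since all $X_j$ and $u_j$ are bounded, their subgradients with respect to $\bar x$ always have norm at most $cT_j^{\gamma/2-1}$. Summing a geometric series gives (ii).

Finally, $T_J=1$ and $g_J=0$. By (4.12), the last block moves by at least $v_*/2$ during its charge, provided $\delta$ was chosen small enough. This gives (iii). □

## 5 Sharpness of the exponent

In this section $0<a<b<2$, $K=b/a$, $\alpha_n\equiv\alpha\in[0,1)$ and $\beta_n\equiv\beta\in[0,1]$. All the problems constructed have $C=\mathcal H_1$, $\|A\|=1$, a Landweber operator $S$, $0\in Q$ and $0\in R$. In particular, $0\in\operatorname{Fix}(S)\cap\Gamma$.

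**Proposition 5.1** *Let $\gamma>\gamma(K)$, and let $W,n_0$ be positive integers. For arbitrarily large $N$, there exist a problem of dimension $O(\log N)$, a point $x_0\ne0$, and steps $\lambda_{n_0},\dots,\lambda_N\in[a,b]$ with $\lambda_{n_0}=b$ and $|\lambda_{n+1}-\lambda_n|\le2/W$, such that*
$$\mathcal R(x_N)\ge N^{-\gamma}\|x_0\|^2$$
*for every choice of $\lambda_0,\dots,\lambda_{n_0-1}\in[a,b]$.*

*Proof* Apply Theorem 4.1 with $r$ from (1.2) and an exponent $\gamma'$ satisfying $\gamma(K)<\gamma'<\min\{\gamma,1\}$. Let $U$ be a large constant. Below, $c$ is independent of $U$ and $t_e$. Put
$$f_1=\frac{\hat\phi^2}{2U(1+\beta)\sqrt{ab}},\qquad f_2=\frac{\hat\psi^2}{2U}.$$
By (2.1), there is a problem with $V_\lambda=I-\lambda(I-\operatorname{prox}_{f_1})$ and $S=\operatorname{prox}_{f_2}$.

Reparametrize the flow by $d\tau=U\kappa_{-\sigma}\,dt/(1-\alpha)$, and let $\tau_e$ correspond to $t_e$. Since $\kappa_\sigma/\kappa_{-\sigma}=K^{\sigma/2}$, we obtain
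$$\frac{d\bar x}{d\tau}=-(1-\alpha)\big[(1+\beta)\lambda(\tau)g_1+g_2\big],\qquad\lambda(\tau)=\sqrt{ab}\,K^{\sigma/2}\in\{a,b\},$$
with measurable selections $g_i\in\partial f_i(\bar x)$. For $n+W\le\tau_e$, define
$$\lambda_n=\frac1W\int_n^{n+W}\lambda,\qquad\tilde x_n=\frac1W\sum_{i=0}^{W-1}\bar x(n+i).$$
We first use all these steps, starting from $x_0=\tilde x_0$. Their increments are at most $2/W$, and $\lambda_{n_0}=b$ when $t_e$ is large.

Let $G_n$ be the supremum of the norms of the subgradients of $f_1$ and $f_2$ along $\bar x([n,n+W])$. Since $\gamma'<1$, Theorem 4.1(ii) gives
$$\sum_nG_n^2\le c/U.\tag{5.1}$$

Let $f\in\{f_1,f_2\}$, $g\in\partial f(z)$ and $p=x-\operatorname{prox}_fx$. Monotonicity gives $\langle p-g,x-p-z\rangle\ge0$. Expanding the square and maximizing over $\|p-g\|$, we obtain, for $0\le\eta<2$ and every $z'$,
$$\|(x-\eta p)-(z'-\eta g)\|^2\le\|x-z'\|^2+\frac\eta{2-\eta}\big(\|g\|+\|z-z'\|\big)^2.\tag{5.2}$$
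The left side is convex in $g$, so this inequality may be averaged over pairs $(z,g)$. We use the averages
$$\bar g_1=\frac1{W\lambda_n}\int_n^{n+W}\lambda g_1,\qquad\bar g_2=\frac1W\int_n^{n+W}g_2.$$
Apply (5.2) to the three substeps of (1.1), with $\eta=\beta\lambda_n,\ \lambda_n,\ 1$, beginning at $z'=\tilde x_n$. All comparison points lie within $cG_n$ of every point of $\bar x([n,n+W])$. Moreover,
$$\tilde x_{n+1}=\tilde x_n-(1-\alpha)\big[(1+\beta)\lambda_n\bar g_1+\bar g_2\big].$$
By convexity of the squared norm,
$$\|x_{n+1}-\tilde x_{n+1}\|^2\le\|x_n-\tilde x_n\|^2+cG_n^2.$$
With (5.1), this gives $\|x_n-\bar x(\tau)\|\le c/\sqrt U$ for $\tau\in[n,n+1]$.

Now fix $U$ large. By Theorem 4.1(iii), the iterates move a distance of at least $1/c$ within the last $cU$ steps. Hence $\|x_{N+1}-x_N\|\ge1/(cU)$ for some $N\ge\tau_e-cU$. On the other hand,
$$\|x_{N+1}-x_N\|\le2b\,d(x_N)+\|x_N-Sx_N\|.$$
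So $\mathcal R(x_N)$ is bounded below by a positive number independent of $t_e$.

For every step size in $[a,b]$, one iteration is a nonexpansive mapping that moves $x_0$ by at most $cG_0$. Changing the first $n_0$ steps therefore moves $x_N$ by at most $cn_0G_0$, and $G_0\to0$ as $t_e\to\infty$. Thus a positive lower bound survives any such change. Since $\|x_0\|^2\le t_e^{\gamma'}\le cN^{\gamma'}$ and $\gamma'<\gamma$, the assertion follows for large $t_e$. □

**Theorem 5.1** *There exist a problem in a separable Hilbert space, with $S$ a Landweber operator and $\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$, a point $x_0\in C$, and steps $\lambda_n\in[a,b]$ with $\lambda_{n+1}-\lambda_n\to0$, such that the sequence (1.1) satisfies*
$$\limsup_{n\to\infty}n^\gamma\,\mathcal R(x_n)=\infty\qquad\text{for every }\gamma>\gamma(K).$$

*Proof* Start with $N_0=0$ and $\lambda_0=b$. Suppose that the steps are fixed up to the index $N_{i-1}$. Continue them in $[a,b]$, with increments at most $2/i$, until they equal $b$ at some later index $n_0$. Apply Proposition 5.1 with this $n_0$, with $W=i$ and with the exponent $\gamma(K)+1/i$, choosing $N=N_i>\max\{n_0,4^{i^2}\}$. This fixes the steps up to $N_i$. Scale the sets and the initial point of the $i$th problem so that this point has norm $2^{-i}$.

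Take the Hilbert direct sum of these problems. All the sets contain $0$, so the projections, and hence the algorithm, act coordinatewise. Therefore
$$\mathcal R(x_{N_i})\ge4^{-i}N_i^{-\gamma(K)-1/i}\ge N_i^{-\gamma(K)-2/i}.\qquad\square$$

**Corollary 5.1** *The bounds (1.3) hold. In particular, $0<\gamma^*(a,b)<1$ whenever $0<a<b<2$, and for every $K>1$,*
$$\lim_{b\to0}\gamma^*(b/K,b)=\frac{4K^{1/4}}{(1+K^{1/4})^2}.$$

*Proof* Combine Theorem 3.1, taking $s=(1+\beta)a$, with Theorem 5.1. □
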